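\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,times,hyperref}

\newcommand{\gap}{\operatorname{gap}}
\newcommand{\maj}{\operatorname{maj}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\0}{\mathbf{0}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Testing near-idealness in the filter oracle model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A clutter is ideal when its set covering relaxation has integrality gap $1$. Abdi, Cornu\'ejols, Guenin and Tun\c{c}el showed that testing this takes exponentially many calls to a filter oracle, although by a theorem of Seymour a negative answer can be certified with polynomially many. Fix any rational $\alpha>1$. We prove that for the question whether a clutter over $N$ elements has gap at most $\alpha$, \emph{each} of the two answers takes $2^{\Omega(N)}$ calls to certify, in the worst case. For thresholds $\alpha=1+\frac{1}{8K}$ with $K$ an integer, the bound is superpolynomial as soon as $\alpha-1=\omega(\log N/N)$, while Seymour's certificates apply whenever $\alpha-1<1/N$. The same construction shows that for explicitly listed clutters the question is $\Pi_2^p$-complete, for every fixed rational $\alpha>1$.
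\end{abstract}

\paragraph{Background}
A \emph{clutter} $\cC$ over a finite \emph{ground set} $V$ is a family of pairwise incomparable subsets of $V$, its \emph{members}. A \emph{cover} is a set that meets every member. Put $Q(\cC):=\{x\in\mathbb{R}^V_+:x(C)\geq 1~\forall C\in\cC\}$. For $w\in\mathbb{R}^V_+$, let $\tau(\cC,w)$ be the least weight of a cover, and let $\tau^*(\cC,w):=\min\{w^\top x:x\in Q(\cC)\}$. The \emph{integrality gap} $\gap(\cC)$ is the least $\alpha\geq1$ such that $\tau(\cC,w)\leq\alpha\tau^*(\cC,w)$ for all $w\geq\0$. The clutters of gap $1$ are the \emph{ideal} ones.

For a clutter given by the list of its members, recognizing idealness is co-NP-complete~\cite{DFZ}. Singh~\cite{Singh} proved that the clutter of edges of a graph $G$ with at least one edge has gap $2-2/\chi_f(G)$, where $\chi_f$ is the fractional chromatic number. He deduced that the gap is NP-hard to compute, even within some constant factor.

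A clutter with many members may be given instead by a \emph{filter oracle}, which reports whether a queried set $X\subseteq V$ contains a member. A \emph{certificate} for a statement about $\cC$ is a family of queries such that the statement is true of every clutter over $V$ that answers them as $\cC$ does. The queries made in an accepting run of a correct algorithm, deterministic or nondeterministic, form a certificate.

Abdi, Cornu\'ejols, Guenin and Tun\c{c}el~\cite{ACGT} proved that testing idealness over $2n$ elements takes at least $2^{n-1}$ queries (we quote the journal version). They hide a small obstruction at an unknown place in a hypercube, so the hard task is to confirm that a clutter \emph{is} ideal. No such bound is possible for the opposite answer: building on Lehman's description of minimally non-ideal clutters~\cite{Lehman}, Seymour~\cite{Seymour} showed that non-idealness has certificates of polynomial size.

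In this note we show that the lower bound extends to every rational threshold $\alpha>1$, and that it then holds for both answers (Theorem~\ref{thm:oracle}). Thus, in the filter oracle model, the property $\gap(\cC)\leq\alpha$ is unconditionally outside both NP and co-NP. For explicit clutters, the problem moves from co-NP to the second level of the polynomial hierarchy (Theorem~\ref{thm:explicit}). Both theorems concern the exact threshold, and neither makes a claim about approximating the gap.

The main difficulty is that we must hide a repair. We need a clutter of gap greater than $\alpha$ for which each of exponentially many small changes brings the ratio $\tau/\tau^*$ down to at most $\alpha$, for all weights at once. As in~\cite{ACGT}, the hiding places are points of a hypercube. Two further ideas are borrowed. We enforce linear equations on $\pm1$ variables through their pairwise correlations, as the negative type inequalities for the cut polytope do~\cite{DL}. We also randomize a computation so that the distribution at each gate does not depend on the input, as in private circuits~\cite{ISW}.

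\paragraph{Two tools}
Products and quotients of vectors are taken coordinatewise. Given $\lambda\in\mathbb{R}_{>0}^V$, call $\cC$ \emph{$\lambda$-roundable} if for every $x\in Q(\cC)\cap[0,1]^V$ there is a random cover $B$ with $\Pr[e\in B]\leq\lambda_ex_e$ for all $e\in V$. By separating $\lambda x$ from the dominant of the convex hull of the covers, as in~\cite{Goemans}, we see that this holds iff $\tau(\cC,w)\leq\tau^*(\cC,\lambda w)$ for all $w\geq\0$.

The first tool lets us choose the factors $\lambda_e$ one by one. Let $\cH_e$, $e\in V$, be clutters other than $\{\}$ and $\{\emptyset\}$, over disjoint ground sets. \emph{Substituting} them into $\cC$ gives the clutter with members $\bigcup_{e\in C}H_e$, where $C\in\cC$ and $H_e\in\cH_e$.

\begin{lemma}\label{lem:sub}
Let $\cC'$ be obtained by this substitution, let $g_e:=\gap(\cH_e)$, and let $\alpha\geq1$. Then $\gap(\cC')\leq\alpha$ iff $\cC$ is $(\alpha/g_e)_{e\in V}$-roundable. Moreover, every rational number that is at least $1$ is the gap of some clutter other than $\{\}$ and $\{\emptyset\}$.
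\end{lemma}
\begin{proof}
A set covers $\cC'$ iff the elements $e$ for which it covers $\cH_e$ form a cover of $\cC$. Likewise, $x\geq\0$ belongs to $Q(\cC')$ iff $(\min_{H\in\cH_e}x(H))_{e\in V}$ belongs to $Q(\cC)$. Hence
\[
\tau(\cC',w)=\tau(\cC,a),\qquad \tau^*(\cC',w)=\tau^*(\cC,b),
\]
where $a_e:=\tau(\cH_e,w)$ and $b_e:=\tau^*(\cH_e,w)$. We always have $a\leq gb$. By scaling a worst weighting of each $\cH_e$, we can obtain any $b\geq\0$ together with $a=gb$. So $\gap(\cC')\leq\alpha$ iff $\tau(\cC,gb)\leq\tau^*(\cC,\alpha b)$ for all $b\geq\0$, which is the first assertion.

For positive integers $p\geq2q$, the graph on $\mathbb{Z}_p$ that joins vertices at circular distance at least $q$ has fractional chromatic number $p/q$~\cite{SU}. By Singh's formula its gap is $2-2q/p$. This gives every rational in $[1,2)$. By the first assertion, substituting copies of one clutter for all the elements of another multiplies their gaps, and this gives the remaining rationals.
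\end{proof}

The second tool says when a rounding of the two ends of an odd path extends to its interior. Below, $A_j$ stands for the event that vertex $j$ is left out of the cover, and $r^+:=\max\{r,0\}$. Null events are ignored throughout the note.

\begin{lemma}\label{lem:path}
Let $k\geq1$ and $\eta\geq0$, and let $x_0,\ldots,x_{2k+1}\in[0,1]$ satisfy $x_j+x_{j+1}\geq1$ for $0\leq j\leq 2k$. In an atomless probability space, let $A_0,A_{2k+1}$ be events of probabilities $1-x_0$ and $1-x_{2k+1}$ such that
\[
\Pr[A_0\cap A_{2k+1}]\leq\eta k+(1-x_0-x_{2k+1})^+.
\]
Then there are events $A_1,\ldots,A_{2k}$ with $\Pr[A_j]\geq1-(1+\eta)x_j$ such that any two consecutive events in $A_0,\ldots,A_{2k+1}$ are disjoint.
\end{lemma}
\begin{proof}
Put $F:=A_{2k+1}$ and $a_j:=1-(1+\eta)x_j$. For $j=1,\ldots,2k$ in turn, choose $A_j$ of probability $a_j^+$ and disjoint from $A_{j-1}$. There is room, because $a_j^+\leq1-x_j\leq x_{j-1}\leq 1-\Pr[A_{j-1}]$. Place as much of $A_j$ as possible inside $F$ if $j$ is odd, and outside $F$ if $j$ is even. Let $\gamma_l:=\Pr[A_{2l}\cap F]$, and suppose for a contradiction that $\gamma_k>0$.

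Let $i$ be the largest index in $[k]$ with $A_{2i-1}\subseteq F$, or $i:=0$ if there is none. Suppose that $l>i$ and $\gamma_l>0$. Then $A_{2l-1}$ and $A_{2l}$ both have positive probability, $A_{2l-1}\cap F=F-A_{2l-2}$, and $A_{2l-1}\cup A_{2l}$ contains the complement of $F$. Therefore $a_{2l-1}+a_{2l}=1-\gamma_{l-1}+\gamma_l$, which gives
\[
\gamma_{l-1}\geq\gamma_l+\eta+(x_{2l-1}+x_{2l}-1)>0.
\]
Applying this for $l=k,k-1,\ldots,i+1$, we get
\[
\gamma_i>\eta(k-i)+\sum_{l=i+1}^k(x_{2l-1}+x_{2l}-1)\geq\eta(k-i)+(1-x_{2i}-x_{2k+1})^+.
\]
The last step uses $x_{2l}+x_{2l+1}\geq1$ for $i\leq l\leq k$. If $i=0$, this contradicts the hypothesis. If $i\geq1$, then $A_{2i-1}\subseteq F$ and $\gamma_i>0$, so $A_{2i}$ contains the complement of $F$. But then $\gamma_i=\Pr[A_{2i}]-x_{2k+1}\leq1-x_{2i}-x_{2k+1}$, again a contradiction.
\end{proof}

\paragraph{The construction}
Fix a rational $\alpha>1$ and a positive integer $K$ such that $\eta:=\frac1{8K}\leq\alpha-1$.

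\emph{Variables} take values in $\{\pm1\}$, and the \emph{literals} of a variable $v$ are $v$ and $-v$. A \emph{gate} is an equation
\[
a_1+a_2+a_3+a_4=2y
\]
in literals of five distinct variables, with \emph{inputs} $a_1,\ldots,a_4$ and \emph{output} $y$. It holds iff $a_1a_2a_3a_4=-1$ and $y=\maj(a_1,a_2,a_3)$, where $\maj$ is the majority value. So it has eight solutions. In a uniformly random one, every literal has mean zero, distinct inputs are uncorrelated, and $\E[a_jy]=\frac12$.

A \emph{system} $\Sigma$ consists of variables, gates on them, and a list $\ell=(\ell_1,\ldots,\ell_n)$ of literals, called \emph{ports}, in which a variable may occur more than once. A random solution of $\Sigma$ is \emph{fair} if every variable has mean zero and every gate is uniformly distributed over its eight solutions.

Let $\Sigma^+$ be obtained from $\Sigma$ by adding, for each $i\in[n]$, six variables $t_i,f_i,f_i',f_i'',y_i,y_i'$ and the two gates
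\[
t_i+f_i+f_i'+f_i''=2y_i,\qquad \ell_i+f_i+f_i'+f_i''=2y_i'.
\]
These force $t_i=\ell_i$. A fair solution of $\Sigma$ extends to a fair solution of $\Sigma^+$: choose $(f_i,f_i',f_i'')$ uniformly among the triples with product $-\ell_i$.

A \emph{forbidden list} $T$ consists of a partition of $[n]$ into \emph{groups} $U$ of size at least three, and a set $T_U\subseteq\{\pm1\}^U$ for each group. It is \emph{stable} if no two points of the same $T_U$ differ in exactly one coordinate. A vector $\nu\in[-1,1]^n$ is \emph{admissible} if $\|\nu_U-q\|_1\geq2$ for every group $U$ and every $q\in T_U$. For $\nu\in\{\pm1\}^n$, this just says that $\nu_U\notin T_U$ for all $U$.

We define a clutter $\cB(\Sigma,T)$. Its elements are the literals of $\Sigma^+$ and the interior vertices of certain paths, and its members are of three kinds.
\begin{enumerate}[(i)]
\item For each variable $v$ of $\Sigma^+$, the pair $\{v,-v\}$.
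\item For each gate of $\Sigma^+$ and each pair $a,b$ of literals of two distinct variables of the gate, the edges of an $ab$-path with $2k_{ab}$ new interior vertices, where
\[
k_{ab}:=8K\beta_{ab},\qquad\beta_{ab}:=\tfrac14(1+\rho_{ab}),
\]
and $\rho_{ab}\in\{0,\pm\frac12\}$ is the mean of $ab$ in a uniform solution of the gate.
\item For each group $U$ and each $q\in T_U$, the set $R_q:=\{-q_it_i:i\in U\}$.
\end{enumerate}
Each pair of variables in a gate gives four paths. Note that $\eta k_{ab}=\beta_{ab}$, and that this is the probability of $a=b=-1$ in a uniform solution of the gate.

Let $\lambda_e:=1$ if $e$ is a literal, and $\lambda_e:=1+\eta$ if $e$ is an interior vertex. Let $\cC(\Sigma,T)$ be obtained from $\cB(\Sigma,T)$ by substituting for each $e$ a clutter $\cH_e$ of gap $\alpha/\lambda_e$. We use copies of just two clutters, which depend only on $\alpha$ and $K$. By Lemma~\ref{lem:sub}, $\cC(\Sigma,T)$ has gap at most $\alpha$ iff $\cB(\Sigma,T)$ is $\lambda$-roundable.

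For $c\in\{0,\pm1\}^n$, let $c\circ\ell$ be obtained from $c$ by replacing each zero entry $c_i$ with the value of $\ell_i$. Consider the following condition.
\begin{itemize}
\item[($*$)] For every admissible $c\in\{0,\pm1\}^n$, there is a fair random solution of $\Sigma$ in which $c\circ\ell$ is always admissible.
\end{itemize}

\begin{lemma}\label{lem:main}
If $\cC(\Sigma,T)$ has gap at most $\alpha$, then $(*)$ holds. If $T$ is stable, the converse is also true.
\end{lemma}
\begin{proof}
Write $\cB:=\cB(\Sigma,T)$. Suppose first that $\cB$ is $\lambda$-roundable, and let $c\in\{0,\pm1\}^n$ be admissible. Call $t_i$ \emph{fixed} if $c_i\neq0$. Put $x_{\pm t_i}:=\frac12(1\pm c_i)$ for all $i$. Put $x_e:=1$ on the interior of every path that ends at a literal of a fixed variable, and $x_e:=\frac12$ on all remaining elements. Since $x(R_q)=\frac12\|c_U-q\|_1\geq1$ for $q\in T_U$, we have $x\in Q(\cB)$. Let $B$ be a random cover with $\Pr[e\in B]\leq\lambda_ex_e$. As $x_v+x_{-v}=1$, the set $B$ contains exactly one literal of each variable, and $\Pr[a\in B]=x_a$ for every literal $a$. Give the literals in $B$ the value $+1$.

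Take a gate with no fixed variable, and one of its $ab$-paths. The cover contains at least $k_{ab}$ interior vertices of the path, and at least $k_{ab}+1$ when $a=b=-1$. It contains at most $(1+\eta)k_{ab}$ of them on average. So $\Pr[a=b=-1]\leq\beta_{ab}$. Over the four paths of a pair of variables, both sides sum to $1$, so equality holds. Thus the first and second moments at the gate are those of a uniform solution. In particular $\E(a_1+a_2+a_3+a_4-2y)^2=0$, so the gate is always satisfied. Then $\E[a_1a_2a_3]=-\E[a_4]=0$ as well, so $(a_1,a_2,a_3)$ is uniform. We have therefore obtained a fair solution of $\Sigma$, and $t_i=\ell_i$ whenever $c_i=0$. Hence $(t_1,\ldots,t_n)=c\circ\ell$, and this vector is admissible because $B$ meets every $R_q$. So ($*$) holds.

Conversely, suppose that $T$ is stable and ($*$) holds. Let $x\in Q(\cB)$ have entries in $[0,1]$, and put $\mu_a:=2x_a-1$ for each literal $a$. Then $\mu_a+\mu_{-a}\geq0$. We round $x$ in four steps.

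\medskip\noindent\emph{Step 1. There is an admissible $\nu$ with $-\mu_{-t_i}\leq\nu_i\leq\mu_{t_i}$ for all $i$.}

On a group $U$, these inequalities define a nonempty box. The open $\ell_1$-balls of radius $2$ around the points of $T_U$ are pairwise disjoint, since $T$ is stable. The box is connected, so if these balls covered it, a single ball would contain it. But for each $q\in T_U$, the corner of the box farthest from $q$ is at distance $2x(R_q)\geq2$.

\medskip\noindent\emph{Step 2. Write $\nu_i=\sigma_i(1-d_i)$ with $\sigma_i\in\{\pm1\}$ and $d_i\in[0,1]$. There is a random admissible $c$ with $c_i\in\{0,\sigma_i\}$ and $\Pr[c_i=0]=d_i$ for all $i$.}

We treat each group $U$ separately, and choose the set $Z\subseteq U$ on which $c$ is zero. Every $Z$ with $|Z|\geq2$ is allowed. Let $D:=\sum_{i\in U}d_i$. If $D\geq2$, we are done, because the polytope $\{z\in[0,1]^U:z(U)\geq2\}$ is integral. Assume that $D<2$. As $\|\nu_U-\sigma_U\|_1=D$, we have $\sigma_U\notin T_U$, so $Z=\emptyset$ is allowed. This settles the case $D=0$.

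If $D>0$ and $2d_i\leq D$ for all $i\in U$, then $2d_U/D$ lies in the integral polytope $\{z\in[0,1]^U:z(U)=2\}$, so it is the mean of a random pair. Let $Z$ be this pair with probability $D/2$, and empty otherwise.

Finally, suppose that $2d_h>D$ for some $h\in U$. Negating coordinate $h$ of $\sigma_U$ gives a point at distance $2+D-2d_h<2$ from $\nu_U$. That point is not in $T_U$ either, so $Z=\{h\}$ is allowed. Take $Z=\{h,i\}$ with probability $d_i$ for each $i\in U-\{h\}$, take $Z=\{h\}$ with probability $2d_h-D$, and take $Z=\emptyset$ with the remaining probability $1-d_h$.

\medskip\noindent\emph{Step 3. Rounding the literals.}

Draw $c$ as in Step 2. Given $c$, draw $\theta_i$ uniformly from $(0,|\nu_i|)$ if $c_i\neq0$, and from $(|\nu_i|,1)$ if $c_i=0$. Unconditionally, each $\theta_i$ is uniform on $(0,1)$. Independently, draw $\theta_0$ uniformly from $(0,1)$ and $L$ uniformly from $\{1,2,3\}$. For each $i\in[n]$, the variables in the first $L$ of the three sets
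\[
\{t_i\},\qquad\{y_i\},\qquad\{f_i,f_i',f_i''\}
\]
receive the \emph{threshold} $\theta_i$. All other variables receive $\theta_0$. Write $\theta_a$ for the threshold of the variable of a literal $a$. Observe that in every gate of $\Sigma^+$, each input shares its threshold with the output for at least two of the three values of $L$.

Given $c$, and independently of $L,\theta_0,\ldots,\theta_n$, draw a fair solution as in ($*$) and extend it to a fair solution of $\Sigma^+$. Let $s_a$ be the value of the literal $a$. The distribution of the values at a single gate, or at a single variable, is the same for every $c$. These values are therefore independent of $(L,\theta_0,\ldots,\theta_n)$. Now put
\[
a\in B\quad\Longleftrightarrow\quad\mu_a+s_a\theta_a>0.
\]
Since $s_a\theta_a$ is uniform on $(-1,1)$, we have $\Pr[a\in B]=x_a$. Since $\mu_v+\mu_{-v}\geq0$, the set $B$ meets every member of kind (i). The sign of $\nu_i+s_{t_i}\theta_i$ is $(c\circ\ell)_i$, and $\mu_{\pm t_i}\geq\pm\nu_i$, so $B$ contains the literal $(c\circ\ell)_i\,t_i$ for every $i$. As $c\circ\ell$ is admissible, $B$ meets every member of kind (iii).

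\medskip\noindent\emph{Step 4. Rounding the paths.}

Consider an $ab$-path, and write $\rho:=\rho_{ab}$. Let $X_a:=1$ if $a\in B$ and $X_a:=-1$ otherwise, and define $X_b$ likewise. We claim that
\begin{equation}\label{eq:corr}
\E[X_aX_b]-\rho\leq|\mu_a+\mu_b|.
\end{equation}
Call $a$ \emph{frozen} if $\theta_a<|\mu_a|$, an event of probability $|\mu_a|$. Then $X_a$ is the sign of $\mu_a$ if $a$ is frozen, and $X_a=s_a$ if not. Let $\phi$ be the probability that both $a$ and $b$ are frozen. By the independence noted in Step 3,
\[
\E[X_aX_b]=\operatorname{sign}(\mu_a\mu_b)\,\phi+\rho\,(1-|\mu_a|-|\mu_b|+\phi).
\]
If $\mu_a\mu_b\geq0$, the left side of \eqref{eq:corr} equals $(1+\rho)\phi-\rho|\mu_a+\mu_b|$, and \eqref{eq:corr} follows from $\phi\leq|\mu_a+\mu_b|$. If $\mu_a\mu_b<0$, let $m:=\min\{|\mu_a|,|\mu_b|\}$. The left side of \eqref{eq:corr} is then
\[
-(1-\rho)\phi-2\rho m-\rho|\mu_a+\mu_b|.
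\]
This is at most $0$ when $\rho\geq0$. When $\rho=-\frac12$, it equals $m-\frac32\phi+\frac12|\mu_a+\mu_b|$. In that case the two variables are an input and the output of the gate. They share a threshold for at least two values of $L$, so $\phi\geq\frac23m$. This proves \eqref{eq:corr}.

It follows that
\[
\Pr[a\notin B,\ b\notin B]=\tfrac14\bigl(1-\mu_a-\mu_b+\E[X_aX_b]\bigr)\leq\beta_{ab}+(1-x_a-x_b)^+.
\]
As $\beta_{ab}=\eta k_{ab}$, Lemma~\ref{lem:path} extends $B$ to a cover of the path that uses each interior vertex $e$ with probability at most $(1+\eta)x_e$. The paths have disjoint interiors, so we may do this for all of them. Thus $\cB$ is $\lambda$-roundable.
\end{proof}

\paragraph{The results}
Call a point of $\{\pm1\}^n$ \emph{even} if its coordinates have product $1$, and \emph{odd} otherwise. We will use a system that forces its ports to be even, and forbid every even point. The resulting conflict disappears once any one antipodal pair of even points is allowed again.

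\begin{theorem}\label{thm:oracle}
For every rational $\alpha>1$ there is a constant $\kappa$ with the following property. For every $N\geq4\kappa$, there are clutters $\cC$ and $\cD$ over $N$ elements such that
\begin{enumerate}[(a)]
\item $\gap(\cC)>\alpha$, and every certificate of this has at least $2^{N/\kappa-4}$ queries;
\item $\gap(\cD)\leq\alpha$, and every certificate of this has at least $2^{N/\kappa-4}$ queries.
\end{enumerate}
If $\alpha=1+\frac1{8K}$ for a positive integer $K$, one may take $\kappa=100/(\alpha-1)$.
\end{theorem}
\begin{proof}
Let $n\geq4$ be even. We use the single group $[n]$, so a forbidden list is just a subset of $\{\pm1\}^n$. Let $T_0$ be the set of even points, which is stable.

For a fixed system $\Sigma$, the clutters $\cC(\Sigma,T)$ share a ground set. The answer to a query $X$ depends on $T$ only through the membership of at most one point. To see this, let $\bar X$ be the set of elements $e$ for which $X$ contains a member of $\cH_e$. The answer is yes iff $\bar X$ contains a member of $\cB(\Sigma,T)$. If $\bar X$ contains $R_q$ for two different points $q\in\{\pm1\}^n$, then it contains some pair $\{t_i,-t_i\}$, and the answer is yes for every $T$.

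(a) Let $\Sigma$ have variables $z$ and $r_i,\ell_i,o_i$ for $i\in[n]$, ports $\ell_1,\ldots,\ell_n$, and gates
\[
z+r_i+\ell_i+r_{i+1}=2o_i\qquad(i\in[n]),
\]
where $r_{n+1}:=r_1$. Multiplying the relations $zr_i\ell_ir_{i+1}=-1$ shows that $\ell$ is even in every solution. So ($*$) fails for $T_0$ at $c=\0$, and $\cC:=\cC(\Sigma,T_0)$ has gap greater than $\alpha$.

On the other hand, every random even $\ell$ with mean $\0$ extends to a fair solution. Indeed, choose $z$ and $r_1$ uniformly and independently, and solve for the other variables. Given $\ell$, each pair $(z,r_i)$ is uniform, so each triple $(z,r_i,\ell_i)$ is uniform.

Let $p\in T_0$. Then $-p\in T_0$ as $n$ is even. We verify ($*$) for $T_p:=T_0-\{p,-p\}$. Let $c\in\{0,\pm1\}^n$ be admissible, with zero set $Z$. We need a random even $\ell$ with mean $\0$ such that $c\circ\ell\notin T_p$.
\begin{itemize}
\item If $|Z|\geq n-1$, choose $\ell$ uniformly from $\{p,-p\}$. Then $c\circ\ell$ differs from $\ell$ in at most one coordinate, so it is $\pm p$ or odd.
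\item If $2\leq|Z|\leq n-2$, choose $\ell$ on $Z$ uniformly subject to $c\circ\ell$ being odd. Then choose its other coordinates uniformly subject to $\ell$ being even. Each choice involves at least two coordinates, so $\ell$ has mean $\0$.
\item If $|Z|\leq1$, choose $\ell$ uniformly from $\{p,-p\}$. Since $c$ is admissible and $\|c\circ\ell-c\|_1\leq1$, we have $c\circ\ell\notin T_p$.
\end{itemize}
By Lemma~\ref{lem:main}, $\cC(\Sigma,T_p)$ has gap at most $\alpha$. A certificate for $\gap(\cC)>\alpha$ must distinguish $\cC$ from each of these $2^{n-2}$ clutters, and a single query distinguishes it from at most one of them.

(b) Let $\Sigma'$ have the variables and ports $\ell_1,\ldots,\ell_n$ and no gates, and let $\cD:=\cC(\Sigma',T_0)$. Condition ($*$) holds: choose $\ell$ uniformly subject to $c\circ\ell$ being odd if $c$ has at least two zeros, and uniformly otherwise. So $\gap(\cD)\leq\alpha$. Now let $q$ be odd, and let $c$ be obtained from $q$ by setting its first two coordinates to zero. For the list $T_0\cup\{q\}$, the vector $c$ is admissible, but only one of its four completions is. So $\ell_1$ cannot have mean zero, ($*$) fails, and $\cC(\Sigma',T_0\cup\{q\})$ has gap greater than $\alpha$. A certificate for $\gap(\cD)\leq\alpha$ therefore needs a separate query for each of the $2^{n-1}$ odd points.

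It remains to count elements. The system $\Sigma^+$ has $9n+1$ variables and $3n$ gates, and each gate contributes $10\cdot16K$ interior vertices. So $\cC$, and also $\cD$, has at most $\kappa n$ elements, for some $\kappa$ depending only on $\alpha$. If $\alpha=1+\frac1{8K}$, the interior vertices may be left as they are. For the literals we may use the graph in the proof of Lemma~\ref{lem:sub} with parameters $16K$ and $8K-1$, which has $16K$ vertices. The count is then at most $32K(9n+1)+480Kn\leq800Kn$. Given $N\geq4\kappa$, take the largest even $n\leq N/\kappa$, and pad the ground set with elements that lie in no member. Then $2^{n-2}\geq2^{N/\kappa-4}$.
\end{proof}

Querying all $2^N$ sets determines the clutter, so for fixed $\alpha$ the exponent has the right order. The theorem also locates, within a logarithmic factor, the point at which Seymour's result stops being true. For $\alpha=1+\frac1{8K}$, the bound in (a) is superpolynomial whenever $(\alpha-1)N/\log N\to\infty$. In contrast, if $1\leq\alpha<1+\frac1N$, then a clutter over $N$ elements has gap greater than $\alpha$ iff it is non-ideal, and Seymour's certificates apply.

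To check the last statement, recall Lehman's theorem~\cite{Lehman,Seymour}. A minimally non-ideal clutter over $m$ elements is either isomorphic to $\Delta_m=\{\{1,2\},\ldots,\{1,m\},\{2,\ldots,m\}\}$ with $m\geq3$, or satisfies $rs\geq m+1$, where $r$ and $s$ are the least sizes of a member and of a cover. In the first case, the weights $(m-2,1,\ldots,1)$ give $\tau=m-1$ and $\tau^*\leq(m^2-3m+3)/(m-1)$. In the second, unit weights give $\tau=s$ and $\tau^*\leq m/r$. Either way the gap is at least $1+\frac1m$. Every non-ideal clutter has such a minor. Taking minors does not increase the gap, as deletion and contraction amount to giving an element zero weight and very large weight, respectively.

Lemma~\ref{lem:main} has a second consequence. Condition ($*$) is a universal statement followed by an existential one, and both quantifiers can be put to use with a short forbidden list.

\begin{theorem}\label{thm:explicit}
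Fix a rational $\alpha>1$. Given a clutter $\cC$ by the list of its members, it is $\Pi_2^p$-complete to decide whether $\gap(\cC)\leq\alpha$. This holds even if the members have size at most a constant depending on $\alpha$.
\end{theorem}
\begin{proof}
The gap is at most $\alpha$ iff for every vertex $x$ of $Q(\cC)$, some convex combination of at most $|V|+1$ covers is dominated by $\alpha x$. So the problem is in $\Pi_2^p$.

For hardness, we first use gates to express the constraint $\mathrm{NAE}(a_1,a_2,a_3)$, which says that three literals are not all equal. Introduce new variables $z$ and $r_j,r_j',p_j,p_j'$ for $j\in[3]$, and $m_1,\ldots,m_4$. Impose
\begin{gather*}
p_j=-za_jr_j,\qquad p_j'=-za_jr_j'\qquad(j\in[3]),\\
m_1=\maj(r),\quad m_2=\maj(p),\quad m_3=\maj(r'),\quad m_4=\maj(p'),\qquad m_1m_2m_3m_4=-1.
\end{gather*}
Each of these eleven relations is enforced by one gate, whose unused position is filled by a further new variable. If $a_1=a_2=a_3$, then $m_1m_2=m_3m_4=-za_1$, so there is no solution.

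Otherwise, by symmetry, assume that $-a_1=a_2=a_3$. Since $\maj(r_1,r_2,r_3)\maj(-r_1,r_2,r_3)=r_2r_3$, the first ten relations give $m_1m_2=-za_2r_2r_3$ and $m_3m_4=-za_2r_2'r_3'$. Choose $z$ uniformly, and independently choose $(r,r')$ uniformly subject to $r_2r_3r_2'r_3'=-1$. This determines a solution in which each of $(z,r)$, $(z,r')$, $p$ and $p'$ is uniform. The product $m_1m_2$ is uniform too. Negating $r$ preserves the distribution and negates $m_1$ and $m_2$, and negating $r'$ does the same for $m_3$ and $m_4$. So $(m_1,\ldots,m_4)$ is uniform subject to its product being $-1$. Consequently, any random assignment of $a_1,a_2,a_3$ that has mean zero and satisfies the constraint extends to a fair solution of the eleven gates.

We reduce from the $\Pi_2^p$-complete problem of deciding a sentence $\forall u\,\exists v\,\varphi(u,v)$, with $\varphi$ in 3-CNF~\cite{Wrathall}. Add a variable $o$, and regard a literal as true iff it equals $o$. Replace each clause $a_1\vee a_2\vee a_3$ by $\mathrm{NAE}(a_1,a_2,b)$ and $\mathrm{NAE}(-b,a_3,-o)$, where $b$ is new. Some value of $b$ satisfies both constraints iff the clause is true. Express all the constraints by gates as above, and call the resulting system $\Sigma$. For each universal variable $u_i$, create a group $U$ of three ports $(u_i,o,-o)$, with $T_U:=\{(-1,-1,-1)\}$. This list $T$ is stable. The clutter $\cC(\Sigma,T)$ has members of bounded size and can be listed in polynomial time. By Lemma~\ref{lem:main}, it suffices to show that ($*$) holds iff the sentence is true.

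Suppose that the sentence is true, and let $c\in\{0,\pm1\}^n$ be admissible. On each group, $c$ has an entry $+1$ or at least two zeros. In the first case, the group imposes no restriction. In the second, choose two zero positions, and choose the truth value of $u_i$ so that the ports in these positions are opposite. Complete these choices to an assignment that satisfies all the NAE constraints. Negate all of its variables with probability $\frac12$, which preserves the constraints, and extend the result to a fair solution of $\Sigma$. Then $c\circ\ell$ always has an entry $+1$ on every group, so ($*$) holds.

Suppose now that ($*$) holds, and let truth values for $u$ be given. On the group of $u_i$, let $c$ be $(0,-1,0)$ if $u_i$ is to be true, and $(0,0,-1)$ if it is to be false. In the fair solution provided by ($*$), the two ports in the zero positions have mean zero and are never both $-1$. So they are always opposite, which means that $u_i$ has its given truth value. Every solution of $\Sigma$ satisfies $\varphi$, so the sentence is true.
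\end{proof}

\end{document}
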